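# Limits of common Lyapunov functions for robust diffusive stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far common Lyapunov functions can go in establishing robust diffusive stability (RDS) of symmetrically coupled, discrete-time positive linear systems. For two systems of dimension at least three, we determine all norms that guarantee RDS whenever they are common Lyapunov functions. Up to taking a monotone hull, they are the weighted $\ell^p$ norms for diagonal coupling, and the weighted $\ell^1$ and $\ell^\infty$ norms for general nonnegative coupling. We then determine the contraction rates that restore the guarantee for general coupling. For two systems, a common diagonal Lyapunov function suffices if its rate is below $4/5$, and any norm suffices if its rate is below $1/\sqrt2$. Neither constant can be increased, the second not even for quadratic functions. We also find the sharp constants for $N$ systems, and give bounds for arbitrary norms under diagonal coupling that match asymptotically in $N$. Finally, we show that a common diagonal Lyapunov function does not imply RDS for Leslie models with two dispersing age classes.

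## 1. Introduction

A population that would die out on each of several isolated patches may grow once individuals move between them. A family of stable positive linear time-invariant (LTI) systems is *robustly diffusively stable* (RDS) if it stays stable under every admissible coupling. Guiver, Packman and Townley [1] showed that a common linear copositive Lyapunov function (CLCLF) implies RDS. De Leenheer [2] proved a continuous-time version on proper cones, and Mason [3] has since studied the diffusive mappings of [2] as solutions of Lyapunov inequalities. A common quadratic Lyapunov function (CQLF), in contrast, does not imply RDS [1, 2].

McGrane-Corrigan, Moral and Mason [4] asked which other common Lyapunov functions imply RDS. For two systems with diagonal coupling, they proved that a common diagonal Lyapunov function (CDLF) does. So does a joint linear copositive Lyapunov function (JLCLF), provided one system matrix is irreducible. For identical continuous-time systems, Aminzare and Sontag [5] had shown that contraction in a weighted $\ell^p$ norm survives diagonal diffusion. Ofir and Margaliot [6] study norms suited to additive $D$-stability, which governs the coupling of two copies of one system.

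We answer the question of [4] for all Lyapunov functions given by a norm in dimension at least three. We also measure by how much the other functions fail. If $N$ systems contract a common norm at rate $\gamma$, then the coupled system has spectral radius at most $\kappa\gamma$, where the best dimension-independent constant $\kappa$ is as follows.

| Common Lyapunov function | Diagonal coupling | General coupling |
|---|---|---|
| CLCLF | $1$ | $1$ |
| CDLF | $1$ | $(N+3)/4$ for $N\le5$; $\sqrt{N-1}$ for $N\ge5$ |
| CQLF | between $\sqrt N/2$ and $\sqrt{N/2}+1$ | $\sqrt N$ |
| Any norm | $\sqrt{N/2}+O(1)$ | $\sqrt N$ |

The entries equal to $1$ come from the work cited above. We know of no earlier determination of the others. For two systems with diagonal coupling, we place the constants in the last two rows between $1.154$ and $1.172$, but we do not find their exact values.

Section 2 fixes notation and states the two problems. Section 3 classifies the norms that guarantee RDS. Section 4 gives the sharp constants for CDLFs, and Section 5 treats quadratic and arbitrary Lyapunov functions. Section 6 concerns Leslie matrices.

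## 2. Preliminaries and problem definition

Inequalities and absolute values of vectors and matrices are entrywise. We write $x>0$ if $x\ge0$ and $x\ne0$, and $x\gg0$ if all entries are positive. The symbols $\succ,\preceq$ refer to the semidefinite order, $e_i$ is a standard basis vector, and $\rho$ is the spectral radius. We use two standard facts about a matrix $C\ge0$ [7]. It has a Perron vector $w>0$ with $Cw=\rho(C)w$. If $Cw\ge\lambda w$ for some $w>0$, then $\rho(C)\ge\lambda$.

For a norm $V$ on $\mathbb R^n$, we write $V^*$ for the dual norm and $\|\cdot\|_V$ for the induced matrix norm. The subdifferential at $x\neq0$ is
$$\partial V(x)=\{\varphi: V^*(\varphi)=1,\ \varphi^Tx=V(x)\}.$$
A norm is *monotone* if $|x|\le|y|$ implies $V(x)\le V(y)$. A *weighted $\ell^p$ norm* has the form $\|Sx\|_p$ with $S\succ0$ diagonal. The *monotone hull* of $V$ is
$$V_+(x)=\min\{V(y):y\ge|x|\}.$$
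It is a monotone norm, and it equals $V$ when $V$ is monotone.

**Lemma 1.** *Let $V$ be a norm on $\mathbb R^n$.*

1. *If $A\ge0$, then $\|A\|_{V_+}\le\|A\|_V$.*
2. *If $u,\varphi\ge0$, there is a matrix $R\ge u\varphi^T$ with $\|R\|_V\le\|u\varphi^T\|_{V_+}$.*

*Proof.* If $y\ge|x|$, then $Ay\ge|Ax|$, which gives 1.

For 2, put $c=(V_+)^*(\varphi)$. We claim that some $\varphi'\ge\varphi$ has $V^*(\varphi')\le c$. Otherwise, strictly separating $\{V^*\le c\}$ from $\varphi+\mathbb R^n_+$ gives $y\ge0$ with $\varphi^Ty>cV(y)\ge cV_+(y)$, contrary to the definition of $c$. Now choose $u'\ge u$ with $V(u')=V_+(u)$, and take $R=u'\varphi'^T$. ∎

### 2.1. Problem definition

Let $A_1,\dots,A_N\in\mathbb R^{n\times n}_+$, with $N\ge2$. Greek indices label patches. A *coupling* is a family of nonnegative matrices $D_{\alpha\beta}=D_{\beta\alpha}$, $\alpha\ne\beta$, such that
$$P_\alpha:=A_\alpha-\Delta_\alpha\ge0,\qquad\text{where }\Delta_\alpha:=\sum_{\beta\ne\alpha}D_{\alpha\beta}.$$
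The coupled system is
$$x^\alpha(t+1)=P_\alpha x^\alpha(t)+\sum_{\beta\ne\alpha}D_{\alpha\beta}x^\beta(t),\tag{1}$$
and $M$ denotes its matrix. The blocks in block row $\alpha$ of $M$ sum to $A_\alpha$, as do those in block column $\alpha$. For $N=2$ we write $A,B,D$ and recover the model of [4]:
$$M=\begin{pmatrix}A-D&D\\D&B-D\end{pmatrix}.$$

Let $\mathcal G$ be the class of all couplings, and $\mathcal D$ the class of those with every $D_{\alpha\beta}$ diagonal. The family is RDS with respect to a class $\mathcal C$ if $\rho(M)<1$ for every coupling in $\mathcal C$. Both classes are preserved by a common positive diagonal change of variables.

A norm $V$ has *rate* $\gamma>0$ for the family if $\|A_\alpha\|_V\le\gamma$ for all $\alpha$. It is a common Lyapunov function if it has a rate $\gamma<1$. CLCLFs correspond to weighted $\ell^1$ norms. CQLFs correspond to the quadratic norms $\sqrt{x^TEx}$ with $E\succ0$, for which rate $\gamma$ means $A_\alpha^TEA_\alpha\preceq\gamma^2E$. CDLFs are the case of diagonal $E$. The infimum of the rates of all norms is the joint spectral radius [8].

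**Definition 1.** A norm $V$ on $\mathbb R^n$ *certifies RDS for* $\mathcal C$ if every pair $A,B\ge0$ with $\|A\|_V<1$ and $\|B\|_V<1$ is RDS with respect to $\mathcal C$.

**Definition 2.** The constant $\kappa_N(\mathcal C)$ is the supremum of $\rho(M)$ over all $n$, all families of $N$ nonnegative matrices having a norm of rate $1$, and all couplings in $\mathcal C$. Restricting to quadratic norms defines $\kappa_N^{\rm quad}(\mathcal C)$. Restricting to diagonal quadratic norms defines $\kappa_N^{\rm diag}(\mathcal C)$.

Let $\kappa$ be any of these constants. By scaling, a rate $\gamma<1/\kappa$ implies RDS, while for every $\gamma>1/\kappa$ some family of rate $\gamma$ is not RDS.

The next statement collects the known sufficient conditions [1, 4, 5] in the form we need.

**Proposition 1.** *Suppose a weighted $\ell^p$ norm has rate $\gamma$. Then $\rho(M)\le\gamma$ for every coupling in $\mathcal D$. If $p\in\{1,\infty\}$, this holds for every coupling in $\mathcal G$.*

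*Proof.* We may take unit weights. The row and column sums of $M$ are those of the $A_\alpha$, which settles $p=1$ and $p=\infty$.

For $1<p<\infty$, let $x$ be a Perron vector of $M$, and put $u^\alpha_i=(x_i^\alpha)^{p-1}$. Then
$$\rho(M)\|x\|_p^p=\sum_\alpha (u^\alpha)^TA_\alpha x^\alpha-\sum_{\alpha<\beta}(u^\alpha-u^\beta)^TD_{\alpha\beta}(x^\alpha-x^\beta).$$
The first sum is at most $\gamma\|x\|_p^p$ by Hölder's inequality. The second is nonnegative for diagonal coupling. ∎

## 3. Robust diffusive stability and common Lyapunov norms

In this section $N=2$. We show that, in dimension at least three, Proposition 1 already accounts for every norm that certifies RDS. No smoothness, monotonicity or permutation symmetry is assumed.

**Theorem 2.** *Let $V$ be a norm on $\mathbb R^n$, with $n\ge3$.*

* *(i) $V$ certifies RDS for $\mathcal D$ if and only if $V_+$ is a weighted $\ell^p$ norm for some $1\le p\le\infty$.*
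* *(ii) $V$ certifies RDS for $\mathcal G$ if and only if $V_+$ is a weighted $\ell^1$ or $\ell^\infty$ norm.*
* *(iii) A quadratic norm $\sqrt{x^TEx}$ certifies RDS for $\mathcal D$ if and only if $E$ is diagonal.*

The first step constructs a counterexample whenever the subgradients of $V_+$ violate a simple order condition.

**Lemma 3.** *Suppose $V$ certifies RDS for $\mathcal D$, and let $W=V_+$. For all $x,y\gg0$, $\varphi\in\partial W(x)$ and $\psi\in\partial W(y)$,*
$$\frac{x_i}{x_j}>\frac{y_i}{y_j}\quad\Longrightarrow\quad\varphi_i\psi_j\ge\varphi_j\psi_i.\tag{2}$$

*Proof.* The subdifferential of a finite convex function at a point is the closed convex hull of the limits of gradients along sequences tending to that point [9, Theorem 25.6]. The hypothesis of (2) is open and its conclusion is bilinear. We may therefore assume that $W$ is differentiable at $x$ and $y$. Monotonicity gives $\varphi,\psi\ge0$.

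Suppose (2) fails. Choose $r$ with $\varphi_i/\varphi_j<r<\psi_i/\psi_j$, where the last ratio may be infinite. Then $z=e_i-re_j$ satisfies
$$\varphi^Tz<0<\psi^Tz.$$
Rescaling $y$ leaves $\psi$ unchanged, so we may assume $x_i>y_i$ and $x_j<y_j$. There is then a diagonal $D_0\ge0$ with $D_0(x-y)=z$.

For small $\varepsilon>0$, the vectors $u=x+2\varepsilon z$ and $v=y-2\varepsilon z$ are positive, with $W(u)<W(x)$ and $W(v)<W(y)$. We also take $\varepsilon$ small enough that $\varepsilon D_0\le I/2$. Lemma 1 provides matrices
$$R\ge \frac{u\varphi^T}{W(x)},\qquad R'\ge \frac{v\psi^T}{W(y)},\qquad \|R\|_V<1,\quad\|R'\|_V<1.$$
Set $A=(I+R)/2$, $B=(I+R')/2$ and $D=\varepsilon D_0$. Then $\|A\|_V,\|B\|_V<1$, the coupling is admissible, and
$$Ax-D(x-y)\ge x,\qquad By+D(x-y)\ge y.$$
Hence $\rho(M)\ge1$, a contradiction. ∎

The second step shows that (2) determines the form of the norm. The passage from ratios of partial derivatives to separability is familiar for smooth functions from Leontief [10]. The closing functional-equation argument is due to Bohnenblust [11].

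**Lemma 4.** *A monotone norm $W$ on $\mathbb R^n$, $n\ge3$, that satisfies (2) is a weighted $\ell^p$ norm.*

*Proof.* Condition (2) is invariant under positive diagonal changes of variables, so assume $W(e_i)=1$ for all $i$. Fix $i\ne j$, and put $F_{ij}(s,t)=W(se_i+te_j)$. We first prove that
$$W(se_i+te_j+w)=W\big(F_{ij}(s,t)e_i+w\big)=W\big(F_{ij}(s,t)e_j+w\big)\tag{3}$$
whenever $s,t\ge0$, $w\ge0$ and $w_i=w_j=0$.

The convex function $f(\tau)=F_{ij}(\tau,1)$ is differentiable at almost every $\tau>0$. At such a $\tau$, homogeneity shows that $F_{ij}$ is differentiable at $(\tau,1)$, with gradient $(g_1,g_2)=(f',f-\tau f')$.

Let $x\gg0$ have $x_i/x_j=\tau$, and let $\varphi\in\partial W(x)$. Use (2) to compare $x$ with each of
$$y^\pm=(\tau\pm\varepsilon)e_i+e_j+\varepsilon\sum_{k\ne i,j}e_k.$$
As $\varepsilon\downarrow0$, every limit point $\psi$ of subgradients at $y^\pm$ lies in $\partial W(\tau e_i+e_j)$, so $(\psi_i,\psi_j)=(g_1,g_2)$. The two comparisons give opposite inequalities. Therefore
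$$\varphi_ig_2=\varphi_jg_1.\tag{4}$$

Now fix $r>0$, suppose $w_k>0$ for all $k\ne i,j$, and consider the curve
$$x(\tau)=\frac{r(\tau e_i+e_j)}{f(\tau)}+w.$$
Its derivative is $r(g_2e_i-g_1e_j)/f^2$ almost everywhere. By (4), this vector is orthogonal to every element of $\partial W(x(\tau))$. The locally Lipschitz function $W(x(\tau))$ thus has derivative zero almost everywhere, and is constant. Letting $\tau\to\infty$ and $\tau\to0$ proves (3) in this case. Continuity gives the remaining cases.

With $t=0$, identity (3) lets us move an entry to a vacant coordinate without changing $W$. Since $n\ge3$, it follows that all the $F_{ij}$ equal one function $F$. Evaluating $W(re_1+se_2+te_3)$ in two ways gives
$$F(F(r,s),t)=F(r,F(s,t)),\qquad r,s,t\ge0.$$

Define $h_1=1$ and $h_{k+1}=F(h_k,1)$. Associativity gives $F(h_k,h_m)=h_{k+m}$, and homogeneity then gives $h_{km}=h_kh_m$. The sequence is nondecreasing, and $1\le h_2\le2$. Comparing powers of $k$ with powers of $2$ yields $h_k=k^\theta$ for some $\theta\in[0,1]$.

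If $\theta=0$, then $F(1,1)=1$, and monotonicity forces $F(s,t)=\max(s,t)$. Otherwise put $p=1/\theta$. Then $F(k^{1/p},m^{1/p})=(k+m)^{1/p}$, so homogeneity and continuity give $F(s,t)=(s^p+t^p)^{1/p}$. Repeated use of (3) identifies $W$ as the corresponding $\ell^p$ norm. ∎

*Proof of Theorem 2.* Sufficiency in all three parts follows from Lemma 1 and Proposition 1. Necessity in (i) follows from Lemmas 3 and 4.

For (ii), part (i) and a change of variables leave only the case $V_+=\|\cdot\|_p$ with $1<p<\infty$. Let $q$ be the conjugate exponent, and put $u=e_1+\varepsilon e_2$ and $v=\varepsilon e_1+e_2$. The matrices $uu^T/(1+\varepsilon)$ and $vv^T/(1+\varepsilon)$ both have induced $\ell^p$ norm
$$\frac{(1+\varepsilon^p)^{1/p}(1+\varepsilon^q)^{1/q}}{1+\varepsilon},$$
which is less than $1$ for small $\varepsilon>0$. By Lemma 1, they are dominated by matrices $A$ and $B$ with $\|A\|_V,\|B\|_V<1$. The coupling
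$$D=\frac{\varepsilon}{1+\varepsilon}(e_1e_2^T+e_2e_1^T)$$
is admissible, and $M(e_1,e_2)\ge(e_1,e_2)$. So $V$ does not certify RDS for $\mathcal G$.

For (iii), suppose $V(x)=\sqrt{x^TEx}$ certifies RDS for $\mathcal D$. A minimiser of $x^TEx$ on the standard simplex satisfies $Ex\gg0$, so the open set $U=\{x\gg0:Ex\gg0\}$ is nonempty. Convexity shows that $V_+=V$ on $U$, with gradient $Ex/V(x)$.

Take distinct $i,j,k$, a point $x\in U$, and $y=x+te_k\in U$ with $t\neq0$. Perturbing $y_i$ in both directions and applying (2) gives $(Ex)_i(Ey)_j=(Ex)_j(Ey)_i$. Hence
$$E_{jk}(Ex)_i=E_{ik}(Ex)_j\qquad\text{for all }x\in U.$$
Since $Ex$ ranges over an open set, $E_{ik}=E_{jk}=0$. Thus $E$ is diagonal. ∎

Part (iii) shows that the CDLF condition of [4] cannot be extended to even one non-diagonal matrix $E$. Norms that certify RDS also cannot be freely combined.

**Example 1.** Let $V(x)=\max(|x_1|+|x_2|,|x_3|)$, and let
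$$A=\tfrac12I+\tfrac38(e_1+e_3)e_3^T,\qquad B=\tfrac12I+\tfrac37(e_2+e_3)(e_1+e_2)^T.$$
Then $\|A\|_V\le7/8$ and $\|B\|_V\le13/14$. Yet for $D=\operatorname{diag}(\frac12,0,\frac12)$, the matrix $M$ fixes $(2,0,4,1,6,5)^T$.

The assumption $n\ge3$ is necessary in parts (i) and (iii).

**Proposition 2.** *Every norm on $\mathbb R^2$ certifies RDS for $\mathcal D$.*

*Proof.* By Lemma 1, we may assume that the norm $W$ is monotone. Suppose $\|A\|_W,\|B\|_W<1$ but $\rho(M)\ge1$. For a Perron vector $(x,y)$ and $z=D(x-y)$, we have $Ax\ge x+z$ and $By\ge y-z$. If $x=0$, then $By\ge y>0$, which is impossible. Similarly $y\ne0$.

Choose nonnegative $\varphi\in\partial W(x)$ and $\psi\in\partial W(y)$. Contraction gives $\varphi^Tz<0<\psi^Tz$. After relabelling, $z_1>0>z_2$, and so $x_1>y_1$ and $x_2<y_2$. These inequalities give $\det(x\ y)>0$ and $\det(\varphi\ \psi)<0$. But the product of the two determinants is
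$$W(x)W(y)-(\varphi^Ty)(\psi^Tx)\ge0,$$
a contradiction. ∎

## 4. Common diagonal Lyapunov functions and general coupling

By Theorem 2, a CDLF does not imply RDS for general coupling. We now find the exact margin that it needs. Put
$$c_N=\begin{cases}(N+3)/4,&2\le N\le5,\\ \sqrt{N-1},&N\ge5.\end{cases}$$
We cover both the Stein inequality and the weaker Lyapunov inequality used in [4].

**Theorem 5.** *Let $A_1,\dots,A_N\ge0$, let $\gamma>0$, and let $E\succ0$ be diagonal. Suppose that either*

* *(i) $A_\alpha^TEA_\alpha\preceq\gamma^2E$ for all $\alpha$, or*
* *(ii) $A_\alpha^TE+EA_\alpha\preceq2\gamma E$ for all $\alpha$.*

*Then $\rho(M)\le c_N\gamma$ for every coupling in $\mathcal G$. Equality occurs with $n=N$ for a family satisfying both hypotheses. In particular, $\kappa^{\rm diag}_N(\mathcal G)=c_N$.*

*Proof.* We may assume $E=I$. Then (i) implies (ii) by the Cauchy–Schwarz inequality, so assume (ii). Choose $a,b>0$ with
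$$a^2=\max\{1,\tfrac12\sqrt{N-1}\},\qquad b=\frac1{2a}.$$
Then $a^2+(N-1)b^2=c_N$.

Let $x=(x^1,\dots,x^N)$ be a Perron vector of $M$. Define vectors $\hat x^\alpha\in\mathbb R^n_+$ by
$$\hat x^\alpha_i=\Big(a^2(x_i^\alpha)^2+b^2\sum_{\beta\ne\alpha}(x_i^\beta)^2\Big)^{1/2}.$$
They satisfy $\hat x^\alpha\ge x^\alpha$ and $\sum_\alpha\|\hat x^\alpha\|_2^2=c_N\|x\|_2^2$. For $\beta\ne\alpha$, apply Cauchy–Schwarz to $(ax_i^\alpha,bx_i^\beta)$ and $(bx_j^\beta,ax_j^\alpha)$. This gives
$$\hat x_i^\alpha\hat x_j^\alpha\ge\tfrac12\big(x_i^\alpha x_j^\beta+x_i^\beta x_j^\alpha\big).$$
All the terms in $A_\alpha=P_\alpha+\sum_{\beta\neq\alpha} D_{\alpha\beta}$ are nonnegative, so
$$(\hat x^\alpha)^TA_\alpha\hat x^\alpha\ge (x^\alpha)^TP_\alpha x^\alpha+\frac12\sum_{\beta\ne\alpha}\Big((x^\alpha)^TD_{\alpha\beta}x^\beta+(x^\beta)^TD_{\alpha\beta}x^\alpha\Big).$$
As $D_{\alpha\beta}=D_{\beta\alpha}$, the right-hand sides sum to $x^TMx$. Therefore
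$$\rho(M)\|x\|_2^2\le\sum_\alpha(\hat x^\alpha)^TA_\alpha\hat x^\alpha\le\gamma c_N\|x\|_2^2.$$

For equality, it is enough to treat $\gamma=1$. Take $n=N$, and set
$$d=\min\{\tfrac12,(N-1)^{-1/2}\},\qquad s=1-(N-1)d^2\in[0,1],$$
$$P_\alpha=s\,e_\alpha e_\alpha^T,\qquad D_{\alpha\beta}=d\,(e_\alpha e_\beta^T+e_\beta e_\alpha^T).$$
Each $A_\alpha=P_\alpha+\Delta_\alpha$ is symmetric. Its nonzero eigenvalues are the roots $1$ and $s-1$ of $\mu^2-s\mu-(N-1)d^2$. Hence $\|A_\alpha\|_2=1$. The vector with components $x^\alpha=e_\alpha$ is an eigenvector of $M$ with eigenvalue $s+(N-1)d=c_N$. ∎

For two systems, a CDLF of rate $\gamma<4/5$ therefore implies RDS with respect to $\mathcal G$. The boundary case also shows that the JLCLF theorem of [4] needs diagonal coupling.

**Example 2.** Let
$$A=\frac15\begin{pmatrix}3&2\\2&0\end{pmatrix},\qquad B=\frac15\begin{pmatrix}0&2\\2&3\end{pmatrix},\qquad D=\frac15\begin{pmatrix}0&2\\2&0\end{pmatrix}.$$
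Both $A$ and $B$ are irreducible, and $\|A\|_2=\|B\|_2=4/5$. The vector $v=(1,1)^T$ satisfies $v^TA\le v^T$, $v^TB\le v^T$ and $v^T(A+B)\ll2v^T$, so it defines a JLCLF. Nevertheless, $M$ fixes $(1,0,0,1)^T$.

## 5. Arbitrary common Lyapunov functions and RDS

Summing a monotone norm over the patches gives the elementary bound $\kappa_N(\mathcal G)\le N$. Considering two time steps at once gives the exact value. The idea of using each patch twice in succession is borrowed from the repetition code for the Ising channel of Berger and Bonomi [12].

**Theorem 6.** *For all $A_1,\dots,A_N\ge0$ and every coupling in $\mathcal G$,*
$$\rho(M)^2\le\rho\big(A_1^2+\dots+A_N^2\big).\tag{5}$$
*Moreover, $\kappa_N(\mathcal G)=\kappa_N^{\rm quad}(\mathcal G)=\sqrt N$. The first supremum is attained, and the second approached, with $n=2N$.*

*Proof.* For a nonnegative solution of (1), put $s(t)=\sum_\alpha x^\alpha(t)$. The block row sums of $M$ give $x^\alpha(t+1)\le A_\alpha s(t)$. The block column sums then give
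$$s(t+2)=\sum_\alpha A_\alpha x^\alpha(t+1)\le\Big(\sum_\alpha A_\alpha^2\Big)s(t).\tag{6}$$
Starting at a Perron vector proves (5). If $V$ has rate $1$, then $\|\sum_\alpha A_\alpha^2\|_V\le N$. Hence $\kappa_N(\mathcal G)\le\sqrt N$.

For the lower bounds, let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, and set
$$A_\alpha=\begin{pmatrix}0&e_\alpha e_\alpha^T\\ \mathbf 1\mathbf 1^T&0\end{pmatrix},\qquad D_{\alpha\beta}=\begin{pmatrix}0&0\\e_\alpha e_\beta^T+e_\beta e_\alpha^T&0\end{pmatrix}.$$
This coupling is admissible. The vector with components $x^\alpha=(e_\alpha,\sqrt N e_\alpha)$ satisfies $Mx=\sqrt Nx$. Since
$$A_\alpha(\xi,\eta)=\big(\eta_\alpha e_\alpha,\ (\mathbf 1^T\xi)\mathbf 1\big),$$
the norm $\max(\|\xi\|_1,\|\eta\|_\infty)$ has rate $1$.

For $\varepsilon>0$, consider also the positive definite form
$$Q(\xi,\eta)=(\mathbf 1^T\xi)^2+\varepsilon\|\xi\|_2^2+\eta_1^2+\varepsilon^{-1}\sum_\beta(\eta_\beta-\eta_1)^2.$$
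Using $\eta_\alpha^2\le(1+\varepsilon)\big(\eta_1^2+\varepsilon^{-1}(\eta_\alpha-\eta_1)^2\big)$, we obtain
$$Q\big(A_\alpha(\xi,\eta)\big)=(1+\varepsilon)\eta_\alpha^2+(\mathbf 1^T\xi)^2\le(1+\varepsilon)^2Q(\xi,\eta).$$
Thus $\kappa_N^{\rm quad}(\mathcal G)\ge\sqrt N/(1+\varepsilon)$ for every $\varepsilon>0$. ∎

Inequality (6) remains valid if the coupling changes at every step, even as a function of the state. A joint spectral radius below $1/\sqrt N$ therefore forces all nonnegative solutions to decay under such couplings too.

One might expect diagonal coupling to need a margin independent of $N$. In fact, it improves the constant only by a factor tending to $\sqrt2$.

**Theorem 7.** *For every $N\ge2$,*
$$\sqrt{\frac N2-\frac34}\le\kappa_N(\mathcal D)\le\sqrt{\frac N2}+1,\qquad \kappa_N^{\rm quad}(\mathcal D)\ge\frac{\sqrt N}2.$$
*For two systems,*
$$\frac2{\sqrt3}\le\kappa_2^{\rm quad}(\mathcal D)\le\kappa_2(\mathcal D)\le4-2\sqrt2.$$

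*Proof.* Write $M=P+T$, where $P=\operatorname{diag}(P_1,\dots,P_N)$. For the upper bounds, Lemma 1 lets us work with a monotone norm $W$.

*Upper bound for general $N$.* Let $W$ have rate $1$, and suppose $\lambda=\rho(M)>1$. On the $i$th coordinates of the $N$ patches, $T$ acts by a symmetric nonnegative matrix $T_i$. Its row sums are $(\Delta_\alpha)_{ii}\le\rho(A_\alpha)\le1$. For $k\ge1$, row $\alpha$ of $T_i^k$ therefore sums to at most $(\Delta_\alpha)_{ii}$. By symmetry,
$$(T_i^k)_{\alpha\beta}\le\sqrt{(\Delta_\alpha)_{ii}(\Delta_\beta)_{ii}}.$$

Let $x$ be a Perron vector of $M$. Put $S_\alpha=\Delta_\alpha^{1/2}$ and $s=\sum_\beta S_\beta P_\beta x^\beta$. The identity $x=\sum_{k\ge0}\lambda^{-k-1}T^kPx$ gives
$$x^\alpha\le\lambda^{-1}P_\alpha x^\alpha+\frac{S_\alpha s}{\lambda(\lambda-1)}.$$
Since $\rho(P_\alpha)\le1<\lambda$, iteration yields
$$x^\alpha\le\frac1{\lambda(\lambda-1)}\sum_{l\ge0}\lambda^{-l}P_\alpha^lS_\alpha s.\tag{7}$$
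In particular, $s\ne0$. The arithmetic–geometric mean inequality, applied entrywise, gives
$$2S_\alpha P_\alpha^{l+1}S_\alpha\le\Delta_\alpha P_\alpha^{l+1}+P_\alpha^{l+1}\Delta_\alpha\le A_\alpha^{l+2}.$$
Multiply (7) by $S_\alpha P_\alpha$, sum over $\alpha$, and apply $W$. We obtain
$$W(s)\le \frac{N}{2(\lambda-1)^2}\,W(s),$$
so $\lambda\le1+\sqrt{N/2}$.

*Upper bound for $N=2$.* Put $\lambda=4-2\sqrt2$. By scaling, it suffices to show that $\rho(M)<\lambda$ when $W$ has rate $\gamma<1$. We compare $M$ with the mean dynamics under Markov switching. Let
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \theta=1/\lambda,\qquad\Pi=\theta I+(1-\theta)X.$$
Every diagonal entry $d$ of $D$ lies in $[0,1)$. With $t=\theta d$, we claim that
$$(\lambda I-dX)^{-1}=\frac{\theta(I+tX)}{1-t^2}\le\frac{\theta}{1-t}I+\frac{1-\theta}{(1-t)^2}X\le\sum_{k\ge0}d^k\Pi^{k+1}.\tag{8}$$
The last inequality keeps the first two terms of each binomial expansion. The middle one is clear on the diagonal. Off the diagonal, it reduces to
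$$\frac{t(1-t)}{1+t}=3-(1+t)-\frac2{1+t}\le3-2\sqrt2=\lambda-1.$$

Suppose $\rho(M)\ge\lambda$, and let $z$ be a Perron vector. Since $T=X\otimes D$, inequality (8) gives
$$z\le(\lambda I-X\otimes D)^{-1}Pz\le w:=(I-\Pi\otimes D)^{-1}(\Pi\otimes I)Pz.$$
Consequently,
$$w=(\Pi\otimes D)w+(\Pi\otimes I)Pz\le(\Pi\otimes I)\operatorname{diag}(A,B)\,w.$$
The columns of $\Pi$ sum to one, so $W(w^1)+W(w^2)\le\gamma\big(W(w^1)+W(w^2)\big)$. This is impossible, as $w\ge z>0$.

*Lower bound for arbitrary norms.* Index the coordinates by ordered pairs of distinct patches, with basis vectors $e_{\alpha\beta}$. Let $D_{\alpha\beta}$ be one half of the coordinate projection onto $\operatorname{span}(e_{\alpha\beta},e_{\beta\alpha})$. Define
$$P_\beta e_{\alpha\beta}=f_{\alpha\beta}:=\sum_{\nu\notin\{\alpha,\beta\}}e_{\beta\nu},$$
and let $P_\beta$ vanish on basis vectors whose second index is not $\beta$. Put $A_\beta=P_\beta+\Delta_\beta$.

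The vectors $g_{\alpha\beta}=\frac12e_{\alpha\beta}+f_{\alpha\beta}$ satisfy
$$A_\alpha g_{\alpha\beta}=\tfrac14e_{\alpha\beta},\qquad A_\beta g_{\alpha\beta}=\tfrac14e_{\alpha\beta}+f_{\alpha\beta},\qquad A_\nu g_{\alpha\beta}=g_{\beta\nu}\quad(\nu\ne\alpha,\beta).$$
Every $A_\nu$ therefore preserves the set
$$\{x:|x|\le y\text{ for some }y\in\operatorname{conv}\{g_{\alpha\beta}\}\}.$$
This set is compact, convex and symmetric, with nonempty interior. It is thus the unit ball of a norm of rate $1$.

Let $\lambda=\sqrt{N/2-3/4}$ and $x^\beta=\sum_{\alpha\ne\beta}(e_{\alpha\beta}+2\lambda e_{\beta\alpha})$. Then
$$(Mx)^\beta=\sum_{\alpha\ne\beta}\big(\lambda e_{\alpha\beta}+(N-\tfrac32)e_{\beta\alpha}\big)=\lambda x^\beta.$$

*Lower bounds for quadratic norms.* Now use all $N^2$ ordered pairs. For $0<\delta<1$, put
$$u_\beta=\sum_\nu e_{\beta\nu},\qquad\varphi_\beta=\sum_\alpha e_{\alpha\beta},\qquad A_\beta=\delta I+(1-\delta)u_\beta\varphi_\beta^T.$$
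Let $U=\operatorname{span}\{u_\beta\}$ and $U_0=\operatorname{span}\{u_\beta-u_1\}$. Since $\varphi_\alpha^Tu_\beta=1$ for all $\alpha,\beta$, each $u_\beta\varphi_\beta^T$ has range in $U$, vanishes on $U_0$, and induces the identity on $U/U_0$.

In a basis adapted to $U_0\subset U\subset\mathbb R^{N^2}$, all the $A_\beta$ are therefore triangular, with diagonal entries $\delta$ or $1$. Rescaling this basis makes the off-diagonal entries arbitrarily small. Hence there are quadratic norms of every rate greater than $1$.

Let $D_{\alpha\beta}$ be $\delta$ times the coordinate projection onto $\operatorname{span}(e_{\alpha\beta},e_{\beta\alpha})$. Let $\lambda$ be the positive root of
$$\lambda^2=\delta^2+(1-\delta)(\lambda+N\delta),\tag{9}$$
and put
$$x^\beta=(\lambda+\delta)e_{\beta\beta}+\sum_{\alpha\ne\beta}(\lambda e_{\beta\alpha}+\delta e_{\alpha\beta}).$$
By (9), $(1-\delta)\varphi_\beta^Tx^\beta=\lambda^2-\delta^2$. The coefficients of $e_{\beta\beta}$, $e_{\beta\alpha}$ and $e_{\alpha\beta}$ in $(Mx)^\beta$ are thus $\lambda(\lambda+\delta)$, $\lambda^2$ and $\lambda\delta$, and all others vanish. So $Mx=\lambda x$, and $\kappa_N^{\rm quad}(\mathcal D)\ge\lambda$.

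The choice $\delta=1/2$ gives $\lambda^2\ge N/4$. For $N=2$, the choice $\delta=1-1/\sqrt3$ gives $\lambda=2/\sqrt3$. ∎

## 6. Leslie matrices and RDS

A Leslie matrix is a nonnegative matrix supported on its first row and subdiagonal. Dispersing individuals also age, so the natural coupling for such matrices is supported on the subdiagonal. Theorem 4 of [4] shows that two Schur-stable Leslie matrices cannot be destabilised by such a coupling with one nonzero row. An example there shows that two rows can destabilise them.

By Proposition 1, a common weighted $\ell^1$ or $\ell^\infty$ Lyapunov norm prevents this. No other exponent does. In particular, a CDLF does not.

**Theorem 8.** *For every $1<p<\infty$, there are $3\times3$ Leslie matrices $A,B$ with $\|A\|_p<1$ and $\|B\|_p<1$, and an admissible subdiagonal coupling $D$, such that $\rho(M)>1$.*

*Proof.* For $b\in(\frac12,1)$, consider
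$$A=\begin{pmatrix}f_1&0&f_3\\ \frac12&0&0\\0&1&0\end{pmatrix},\quad B=\begin{pmatrix}0&g_2&g_3\\1&0&0\\0&b&0\end{pmatrix},\quad D=\begin{pmatrix}0&0&0\\ \frac12&0&0\\0&b&0\end{pmatrix}.\tag{10}$$
Write $f^T$ and $g^T$ for the first rows of $A$ and $B$. We have $\|A\|_p,\|B\|_p\le1$ provided that, for all $\xi$,
$$|f^T\xi|^p\le(1-2^{-p})|\xi_1|^p+|\xi_3|^p,\qquad |g^T\xi|^p\le(1-b^p)|\xi_2|^p+|\xi_3|^p.\tag{11}$$

Let $x=(2,\frac12,\frac12+b)^T$ and $y=(1,\frac32,\frac b2)^T$. By the equality case of Hölder's inequality, we can choose $f,g\ge0$ satisfying (11), with equality at $x$ and $y$ respectively. Then
$$(f^Tx)^p=2^p-1+(\tfrac12+b)^p>2^p,\qquad (g^Ty)^p=(1-b^p)(\tfrac32)^p+b^p(\tfrac12)^p.$$
Take $b=2^{-1/p}$. Strict convexity of $t^p$ gives $g^Ty>1$.

Put $z=(x,y)\gg0$. Direct substitution shows that $r=Mz-z$ is positive in the first age class of each patch and zero elsewhere. Next, $Mr$ is positive in both second age classes, and $M^2r$ in both third classes. Therefore
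$$M^3z=z+r+Mr+M^2r\gg z,$$
and $\rho(M)>1$. Multiplying $A$, $B$ and $D$ by a factor slightly below $1$ completes the proof. ∎

**Example 3.** For $p=2$, rational values also work. In (10), take $b=3/4$, $f=(0.7,0,0.55)^T$ and $g=(0,0.6,0.35)^T$. The inequalities (11) follow from Cauchy–Schwarz, since
$$\tfrac43(0.7)^2+(0.55)^2<1,\qquad\tfrac{16}7(0.6)^2+(0.35)^2<1.$$
Also $f^Tx=2.0875>2$ and $g^Ty=1.03125>1$. After scaling by a factor slightly below $1$, the pair has the CDLF $x^Tx$ while the coupled population grows.

## 7. Concluding remarks

For two systems of dimension at least three, Theorem 2 completes the search begun in [1, 2, 4] for norms that certify RDS. Theorems 5 and 6 give the exact margins under which diagonal, quadratic and arbitrary common Lyapunov norms imply RDS for general symmetric coupling of $N$ systems. Theorem 8 shows that a CDLF needs some margin even for Leslie models with three age classes.

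For diagonal coupling, Theorem 7 determines $\kappa_N(\mathcal D)$ up to an additive constant, and locates $\kappa_2(\mathcal D)$ to within two per cent. The exact values remain open. So does the question of whether quadratic and arbitrary norms need the same margin for diagonal coupling, as they do for general coupling.
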